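# Two Wave Packets Suffice: Exact Quantum Schrödinger Bridges between Densities with Power-Law Tails

Claude

*Autonomous unpublished manuscript*

## Abstract

The Quantum Schrödinger Bridge Problem (QSBP) asks for a free Schrödinger evolution with prescribed densities at two times. Bordyuh, Clevert and Bertolini solved it for Gaussians, and approximated other marginals by mixtures of many independently evolving wave packets. We prove that two packets give an exact solution. The result holds in every dimension, for any two smooth positive densities with regular power-law tails of any exponents, and for every sufficiently small diffusion coefficient $\beta$. This class contains every compactly supported distribution smoothed by a Student kernel. The second packet can have mass $O(\beta^N)$ for any given $N$. When the variances are finite, the bridge has finite energy and converges to the Benamou–Brenier interpolation. Two obstructions complement the theorem. Its analogue with one packet is false, already on the line. Moreover, a source with all moments finite cannot reach every target in the class, whatever the number of packets.

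## 1 Introduction

The classical Schrödinger Bridge Problem joins two probability densities $\pi_0,\pi_1$ on $\mathbb R^n$ through a pair of heat equations. It is useful for generative modeling because it is solvable for very general marginals. Its quantum counterpart [1, 2] uses the Guerra–Morato Lagrangian [3], whose stationary points satisfy

$$i\partial_t\psi=-\beta\Delta\psi,\qquad |\psi(\cdot,0)|^2=\pi_0,\qquad |\psi(\cdot,1)|^2=\pi_1. \tag{1}$$

Here solvability is the first difficulty. Bordyuh, Clevert and Bertolini [1] solve (1) in closed form for Gaussian marginals, when $\beta$ is below an explicit threshold. For other data they fit a mixture of up to 500 Gaussian packets and let each packet evolve separately. This leaves open whether finitely many packets can match general marginals exactly, and how many are needed.

Related work approximates the marginals, changes the dynamics, or assumes a solution. In laser beam shaping, stationary phase reduces (1) to optimal transport and gives approximate solutions [4]. Zanelli [5] obtains displacement interpolations on the torus as semiclassical limits. Andreys and Jaming [6] prescribe the moduli of several fractional Fourier transforms approximately on a bounded interval. Savinson et al. [7] follow the optimal transport path exactly by adding a potential that cancels the Bohm potential. Morato [8] studies the action of a solution of (1) that is assumed to exist. We keep the free dynamics and match both marginals exactly. Our contributions are the following.

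- In Section 2, we find an identity that lets a second packet change the final density while preserving the initial one to first order.
- In Section 3, we show that two packets join any two densities with regular power-law tails, and we identify the classical limit.
- In Section 4, we show that this theorem fails with one packet, and fails for sources with light tails.

## 2 From One Wave Packet to Two

### 2.1 Bridges with several components

**Definition 1.** An *$r$-component bridge* from $\pi_0$ to $\pi_1$ is a solution $\Psi=(\psi_1,\dots,\psi_r)\in C([0,1];L^2(\mathbb R^n;\mathbb C^r))$ of (1), where $|\Psi|^2=\sum_j|\psi_j|^2$.

The components evolve independently and their densities add. This is the mixture model of [1, Section 4], without the requirement that the packets be Gaussian. The case $r=2$ describes a free particle of spin $1/2$ whose spin is not observed. As in the Gaussian computation of [1], we solve the stationarity equations, and we make no claim about minimality of the action.

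Each component has density $p_j=|\psi_j|^2$, drift velocity $v_j=2\beta\operatorname{Im}(\nabla\psi_j/\psi_j)$ and osmotic velocity $u_j=\beta\nabla\log p_j$. The Guerra–Morato action is $\mathcal K-\mathcal U$, where

$$\mathcal K=\frac12\sum_j\int_0^1\!\!\int|v_j|^2p_j\,dx\,dt,\qquad \mathcal U=\frac12\sum_j\int_0^1\!\!\int|u_j|^2p_j\,dx\,dt.$$

The sum $\mathcal K+\mathcal U$ equals the conserved energy $\mathcal E=2\beta^2\|\nabla\Psi\|_2^2$.

### 2.2 The marginals

Write $\langle x\rangle=(1+|x|^2)^{1/2}$. We measure derivatives by the pointwise quantity

$$[u]_k(x)=\sum_{|\nu|\le k}\langle x\rangle^{|\nu|}|\partial^\nu u(x)|.$$

**Definition 2.** For $\alpha>0$, the class $\mathcal P_\alpha$ consists of the smooth probability densities with $\pi\ge c\langle x\rangle^{-n-\alpha}$ for some $c>0$, and $[\pi]_k\le C_k\langle x\rangle^{-n-\alpha}$ for every $k$.

This class contains the Student densities with $\alpha$ degrees of freedom, and their convolutions with any compactly supported probability measure. It also contains $(1-\delta)\rho+\delta\pi$ for every Schwartz density $\rho$, every $\pi\in\mathcal P_\alpha$ and every $0<\delta\le1$. Each $\mathcal P_\alpha$ is therefore $L^1$-dense among probability densities.

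### 2.3 The Fourier formulation and the role of the second packet

Set $h=2\beta$ and

$$\widehat F(\xi)=(2\pi h)^{-n/2}\int e^{-ix\cdot\xi/h}F(x)\,dx.$$

If $F(x)=e^{i|x|^2/2h}\Psi(x,0)$, the formula for the free propagator gives $|\Psi(\xi,1)|=|\widehat F(\xi)|$. A bridge is thus the same as a solution of

$$|F|^2=\pi_0,\qquad |\widehat F|^2=\pi_1. \tag{2}$$

The linearization of the left-hand sides at $F$ is

$$\mathcal L_FG=\bigl(2\operatorname{Re}\overline F\cdot G,\ 2\operatorname{Re}\overline{\widehat F}\cdot\widehat G\bigr).$$

When the two components of $F$ have ratio $\varepsilon|x|^2$, this nonlocal operator reduces, on suitable variations, to an elliptic differential operator.

**Proposition 3.** *Let $\varepsilon>0$, and let $F=(f,\varepsilon|x|^2f)$ and $G=(\varepsilon|x|^2z,-z)$ belong to $L^2$. Suppose that $\widehat f$ is $C^2$, has no zeros, and equals $|\widehat f|e^{-i\chi/h}$ up to a constant factor, with $\chi>0$ of class $C^2$. Suppose that*

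$$\widehat z=\Bigl(1+\frac{ihM}{2\chi}\Bigr)\chi^{-M}u\,\widehat f$$

*for a real number $M$ and a real $C^2$ function $u$. Then*

$$\mathcal L_FG=\Bigl(0,\ -2\varepsilon h^2\,\nabla\cdot\bigl(|\widehat f|^2\chi^{-M}\nabla u\bigr)\Bigr).$$

*Proof.* Clearly $\overline F\cdot G=0$. Multiplication by $|x|^2$ becomes $-h^2\Delta$ on the Fourier side. Writing $\widehat z=y\widehat f$, we get

$$\overline{\widehat F}\cdot\widehat G=-\varepsilon h^2\bigl(\overline{\widehat f}\,\Delta\widehat z-\widehat z\,\Delta\overline{\widehat f}\bigr)=-\varepsilon h^2\,\nabla\cdot\Bigl(|\widehat f|^2\bigl(\nabla y-\tfrac{2i}{h}y\nabla\chi\bigr)\Bigr).$$

The real part of the inner bracket is $\nabla(\chi^{-M}u)+M\chi^{-M-1}u\nabla\chi=\chi^{-M}\nabla u$. ∎

The free exponent $M$ will let us make the correction decay as fast as we need.

## 3 Exact Solution of the Quantum Schrödinger Bridge Problem for Power-Law Tails

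Let $\phi$ be the convex function with $\phi(0)=0$ whose gradient pushes $\pi_0$ to $\pi_1$ [9]. We can now state the main theorem.

**Theorem 4.** *Let $n\ge1$, $\alpha_0,\alpha_1>0$, $\pi_0\in\mathcal P_{\alpha_0}$ and $\pi_1\in\mathcal P_{\alpha_1}$. For every integer $N\ge1$ there are $\beta_0,C>0$ such that, for every $0<\beta\le\beta_0$, there is a two-component bridge $\Psi=(\psi_1,\psi_2)$ from $\pi_0$ to $\pi_1$. It satisfies*

$$\Psi(x,0)=\sqrt{\pi_0(x)}\;e^{\frac{i}{2\beta}(\phi(x)-|x|^2/2)}\,\omega(x),\qquad |\omega|=1,\quad [\omega]_N\le C, \tag{3}$$

*together with $\|\psi_2\|_2\le C\beta^N$ and $|\operatorname{Im}(\overline\omega\cdot\nabla\omega)|\le C\beta$.*

The proof is in Appendix A. We first construct $F=(f,\varepsilon|x|^2f)$ that solves (2) up to an error of high order in both $h$ and $1/|\xi|$. Proposition 3 then gives a right inverse of $\mathcal L_F$, with norm bounded by a fixed power of $1/h$. A contraction removes the error.

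The use of extra components to make a linearization solvable goes back to Nash [10]. The use of an elliptic operator to reduce such a problem to an ordinary contraction is in the spirit of Günther [11].

Some restriction on $\beta$ is necessary, by the uncertainty principle. By (2), the theorem also says that any two such densities are the position and momentum densities of a spin-$1/2$ particle, once Planck's constant is small enough.

The Gaussian solution of [1] reduces to optimal transport at $\beta=0$. The same holds for these bridges.

**Corollary 5.** *If $\alpha_0,\alpha_1>2$, the bridges of Theorem 4 satisfy*

$$\mathcal E=\tfrac12W_2^2(\pi_0,\pi_1)+O(\beta^2),\qquad \mathcal K-\mathcal U=\tfrac12W_2^2(\pi_0,\pi_1)+O(\beta^2).$$

*For each $t$, the density $|\Psi(\cdot,t)|^2$ converges weakly to $((1-t)\mathrm{id}+t\nabla\phi)_\#\pi_0$ as $\beta\to0$.*

Carlen [12] associates a Nelson diffusion to every normalized free wave function of finite energy. In the setting of Corollary 5, a mixture of two such diffusions therefore carries $\pi_0$ exactly to $\pi_1$.

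## 4 Obstructions: One Packet and Light Tails

The first packet alone matches both marginals up to $O(\beta^{2N})$ in $L^1$. Nevertheless, the second packet cannot be removed from Theorem 4.

**Theorem 6.** *Let $n=1$, $\alpha>0$ and $\pi_0=c_\alpha\langle x\rangle^{-1-\alpha}$. There are an integer $N$ and a density $\pi_1\in\mathcal P_\alpha$, equal to $\pi_0$ outside $[-1,1]$, with the following property. For every $C$ and all sufficiently small rational $\beta$, no one-component bridge from $\pi_0$ to $\pi_1$ satisfies (3).*

The proof shows that a generic small smooth perturbation of $\pi_0$ has this property. Polynomial tails are also needed if one source is to reach every target in the class.

**Proposition 7.** *Let $\pi_0$ be a density with all moments finite. For every $\alpha>0$ there is $\pi_1\in\mathcal P_\alpha$ such that no bridge from $\pi_0$ to $\pi_1$ exists, for any $\beta>0$ and any number of components.*

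Corollary 5, Theorem 6 and Proposition 7 are proved in Appendix B.

## 5 Discussion and Conclusions

The wave packet model of [1] becomes exact, on a dense class of marginals, once the packets may be non-Gaussian. The number of packets then depends neither on the dimension nor on the number of modes of the data. Two is the smallest number for which a theorem with the regularity (3) holds.

Two questions remain. We give no useful numerical value of $\beta_0$, which depends on the marginals and the dimension. We also do not decide whether one-component bridges with rough phases, which Theorem 6 does not exclude, exist for all these marginals.

## Appendix A. Proof of the Main Theorem

Put

$$\gamma=\alpha_0/\alpha_1,\qquad \hbar(x)=h\langle x\rangle^{-1-\gamma}.$$

Throughout, $h$ is small and the constants $c,C$ are independent of $h$. We fix a smooth partition of unity $(\vartheta_j)_{j\ge0}$, with $\vartheta_j$ supported in $\Omega_j=\{2^{j-1}\le\langle x\rangle\le2^{j+1}\}$ and $[\vartheta_j]_k\le C_k$.

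### A.1 The transport potential

**Lemma 8.** *The map $\nabla\phi$ is a smooth diffeomorphism of $\mathbb R^n$, and*

$$\langle\nabla\phi(x)\rangle\asymp\langle x\rangle^\gamma,\quad \phi\ge c\langle x\rangle^{1+\gamma}-C,\quad [\phi]_k\le C_k\langle x\rangle^{1+\gamma},\quad D^2\phi\ge c\langle x\rangle^{\gamma-1}I.$$

*The Legendre transform $\phi^*$ satisfies the same bounds with $1/\gamma$ in place of $\gamma$.*

*Proof.* The monotone map between smooth positive densities on $\mathbb R^n$ is a smooth diffeomorphism [13, Corollary 5]. Hence $\pi_1(\nabla\phi)\det D^2\phi=\pi_0$.

For the growth we use a monotonicity argument of the kind found in [14]. Let $\xi=\nabla\phi(x)\ne0$ and $R=\langle x\rangle$. On the cone $\{x':(x'-x)\cdot\xi\ge\frac12|x'-x||\xi|\}$, monotonicity gives $|\nabla\phi(x')|\ge|\xi|/2$. This cone contains the ball of radius $R/2$ about $x+R\xi/|\xi|$. Comparing masses gives $cR^{-\alpha_0}\le C\langle\xi\rangle^{-\alpha_1}$.

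Together with the same argument for $\nabla\phi^*$, this yields $\langle\xi\rangle\asymp R^\gamma$. Integration gives upper bounds on $\phi$ and $\phi^*$, and Legendre duality gives the lower bounds.

Now consider

$$D(x',x)=\phi(x')+\phi^*(\xi)-x'\cdot\xi\ \ge\ c|x'|^{1+\gamma}+cR^{1+\gamma}-C|x'|R^\gamma-C.$$

Set $g(y)=R^{-1-\gamma}D(Ry,x)$. For large $R$ and a small fixed $c'$, the section $\{g<c'\}$ lies in a fixed annulus $\{1/C\le|y|\le C\}$. It contains a ball of fixed radius about the minimum point $x/R$, because $\nabla g$ is uniformly bounded on bounded sets. On the annulus,

$$\det D^2g(y)=R^{n(1-\gamma)}\frac{\pi_0(Ry)}{\pi_1(\nabla\phi(Ry))}\asymp1.$$

Caffarelli's interior estimates [15, Chapter 4] now apply with constants independent of $R$. The two-sided bound on the determinant gives a Hölder bound on $\nabla g$. The right-hand side is then uniformly Hölder, which gives a Hölder bound on $D^2g$ near $x/R$. Schauder estimates bound all higher derivatives, and the determinant bounds $D^2g$ below.

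Rescaling proves the claims for large $R$. For bounded $R$ they follow by compactness. The argument for $\phi^*$ is symmetric. ∎

In particular, the substitution $\xi=\nabla\phi(x)$ preserves each $[\,\cdot\,]_k$ up to constants.

### A.2 Stationary phase

For an amplitude $A$, define $U_hA$ by

$$\widehat{Ae^{i\phi/h}}(\xi)=e^{i\pi n/4}e^{-i\phi^*(\xi)/h}\sqrt{\frac{\pi_1(\xi)}{\pi_0(x)}}\;U_hA(x),\qquad \xi=\nabla\phi(x). \tag{4}$$

The operator $U_h$ is unitary on $L^2$. Write $\Gamma=(D^2\phi)^{-1}$.

**Lemma 9.** *There are differential operators $P_j$ of order at most $2j$, with real coefficients independent of $h$, such that $P_0=1$ and $h^j[P_jA]_l\le C\hbar^j[A]_{l+2j}$. For all $J,l$ there is $k$ such that $[A]_k\le C\sqrt{\pi_0}$ implies*

$$\Bigl[U_hA-\sum_{j<J}(ih)^jP_jA\Bigr]_l\le C\hbar^J\sqrt{\pi_0}. \tag{5}$$

*Proof.* We have

$$U_hA(x)=(2\pi ih)^{-n/2}\sqrt{\det D^2\phi(x)}\int e^{iD(x',x)/h}A(x')\,dx'.$$

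Fix $x_*$, put $R=\langle x_*\rangle$, and let $|x-x_*|\le R/8$. Split $A$ with a cutoff equal to one on $B(x_*,R/4)$ and supported in $B(x_*,R/2)$.

In the near part, rescale both variables by $R$. By Lemma 8 the phase becomes uniformly convex and bounded in $C^\infty$, with large parameter $1/\hbar(x_*)$. Its critical point is $x'=x$ and its critical value is zero. The stationary phase expansion [16, Theorem 7.7.5] gives the operators $P_j$ and the remainder. The expansion can be differentiated in $x$, because the Morse lemma with parameters makes the phase independent of $x$ near the critical point.

On the support of the far part, Lemma 8 gives $|\nabla\phi(x')-\nabla\phi(x)|\ge c(R+\langle x'\rangle)^\gamma$. Each integration by parts gains a factor $h\langle x'\rangle^{-1}(R+\langle x'\rangle)^{-\gamma}$. For $k$ large, this part and its first $l$ derivatives are therefore smaller than any prescribed power of $\hbar(x_*)$. ∎

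The proof uses only finitely many of the bounds in Lemma 8. Squaring (5) gives

$$\Bigl[\,|U_hA|^2-|A|^2-\sum_{1\le j<J}h^jB_j(A)\Bigr]_l\le C\hbar^J\pi_0,\qquad B_j(A)=\sum_{a+b=j}i^{\,b-a}\,\overline{P_aA}\cdot P_bA. \tag{6}$$

Each $B_j(A)$ is real. Letting $h\to0$ with $A$ fixed, unitarity shows that $\int B_j(A)=0$ for $1\le j<J$.

In particular $P_1$ is symmetric. Its coefficients are real and its principal part is $\frac12\Gamma:D^2$, so $P_1=\frac12\nabla\cdot\Gamma\nabla+V$ with $V$ real. Thus

$$B_1(A)=-\nabla\cdot\bigl(\Gamma\operatorname{Im}(\overline A\cdot\nabla A)\bigr). \tag{7}$$

### A.3 A weighted elliptic equation

**Lemma 10.** *Let $\tau=2\sigma+2-n>0$. Let $\mathsf A$ be a real symmetric matrix field with $c\langle x\rangle^{-2\sigma}I\le\mathsf A\le C'\langle x\rangle^{-2\sigma}I$, and let $e$ be real with $\langle x\rangle^{\sigma+1}e\in L^2$ and $\int e=0$.*

*(a) The equation $\nabla\cdot(\mathsf A\nabla u)=e$ has a solution, linear in $e$, with $\|\langle x\rangle^{-\sigma-1}u\|_2\le C\|\langle x\rangle^{\sigma+1}e\|_2$. The constant does not depend on $C'$.*

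*(b) Suppose also that $[\mathsf A]_i\le C_i\langle x\rangle^{-2\sigma}$ for all $i$, and that $[e]_k\le\langle x\rangle^{-2\sigma-2-\eta}$ with $k\ge1$ and $\eta>0$. Then this solution satisfies $[u]_k\le C$.*

*Proof.* (a) Hardy's inequality states that $\int_1^\infty r^{-1-\tau}g^2\le4\tau^{-2}\int_1^\infty r^{1-\tau}g'^2$ when $g(1)=0$. Combined with a cutoff and Poincaré's inequality on a ball, it gives

$$\|\langle x\rangle^{-\sigma-1}u\|_2\le C\|\langle x\rangle^{-\sigma}\nabla u\|_2$$

for $u$ with mean zero on the unit ball. Apply the Lax–Milgram theorem on this space. Since $\int e=0$, the weak equation holds against every test function of finite energy.

(b) Fix a smooth function $b$ of integral one supported in the unit ball. Let $u_j$ be the solution with right-hand side $e_j=\vartheta_je-b\int\vartheta_je$. Then $u=\sum_j u_j$, and (a) gives

$$\|\langle x\rangle^{-\sigma-1}u_j\|_2\le C2^{-j(\tau/2+\eta)}.$$

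So the root mean square of $u_j$ is at most $C2^{-j\eta}$, both on a dyadic enlargement of $\Omega_j$ and on $B(0,2)$. Rescaled interior estimates give $|u_j|\le C_12^{-j\eta}$ on $\Omega_j\cup B(0,1)$, a set containing the support of $e_j$.

Testing the equation with $(\pm u_j-C_12^{-j\eta})_+$ shows that these functions have zero gradient, and so vanish. Summing over $j$ gives $|u|\le C$. Rescaled Schauder estimates then give $[u]_k\le C$. ∎

### A.4 The approximate bridge

For $0<\varepsilon\le1$ and a real function $\theta$, set

$$s=(s_1,s_2)=\frac{(1,\varepsilon|x|^2)}{\sqrt{1+\varepsilon^2|x|^4}},\qquad A_\theta=\sqrt{\pi_0}\,e^{i\theta}s,\qquad F=A_\theta e^{i\phi/h}.$$

Then $|F|^2=\pi_0$, and $F$ has the form $(f,\varepsilon|x|^2f)$. Uniformly in $\varepsilon$, we have $[s]_k\le C_k$ and $[s_1]_k\le C_ks_1$, and also $[s_2]_k\le C_ks_2$ on $|x|\ge1$.

**Lemma 11.** *Fix $J\ge3$ and $l$, and then any sufficiently large $k$. For small $h$ there is $\theta$ with $[\theta]_k\le1$, $[\theta]_1\le Ch$ and*

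$$\bigl[\,|\widehat F|^2-\pi_1\bigr]_l\le Ch^J\langle\xi\rangle^{-J}. \tag{8}$$

*The constants are independent of $\varepsilon$.*

*Proof.* Write $\|\theta\|=\sup[\theta]_k$. Take $\kappa\in C_c^\infty(B(0,1/8))$ with integral one and vanishing moments of orders $1,\dots,k$. Define

$$S\theta=\sum_j\vartheta_j\,(\kappa_{r_j}*\theta),\qquad \kappa_r=r^{-n}\kappa(\cdot/r),\qquad r_j=2^j\bigl(h2^{-j(1+\gamma)}\bigr)^{1/(4J)}.$$

The usual estimates for mollifiers read

$$[S\theta]_{k+i}\le C\hbar^{-i/(4J)}\|\theta\|\quad(i\ge0),\qquad [\theta-S\theta]_i\le C\hbar^{(k-i)/(4J)}\|\theta\|\quad(i\le k). \tag{9}$$

We solve

$$\nabla\cdot(\pi_0\Gamma\nabla\theta)=\sum_{j=2}^{J-1}h^{j-1}B_j(A_{S\theta}). \tag{10}$$

The factor $e^{iS\theta}$ cancels in $B_j$. Hence $B_j(A_{S\theta})$ is a polynomial in derivatives of $S\theta$, and each monomial contains at most $2j$ derivatives in total. Take $k\ge2J$. After $k$ further differentiations, at most one factor of each monomial has order above $k$. So for $\|\theta\|\le1$, (9) gives

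$$h^j[B_j(A_{S\theta})]_k\le C\hbar^{j-1/2}\pi_0.$$

The corresponding Lipschitz bound in $\theta$ holds for the same reason.

The right-hand side of (10) thus has integral zero and is bounded in $[\,\cdot\,]_k$ by $Ch^{1/2}\langle x\rangle^{-3(1+\gamma)/2}\pi_0$. Apply Lemma 10(b) with

$$\mathsf A=\pi_0\Gamma,\qquad 2\sigma+2=n+\alpha_0+1+\gamma,\qquad \eta=(1+\gamma)/2.$$

The resulting map on $\{\|\theta\|\le1\}$ has size and Lipschitz constant $O(h^{1/2})$, so it has a fixed point. In $[\,\cdot\,]_1$, the right-hand side of (10) is at most $Ch^{-1}\hbar^2\pi_0$. Lemma 10(b) then gives $[\theta]_1\le Ch$.

By (7) and (10),

$$\sum_{1\le j<J}h^jB_j(A_\theta)=\sum_{2\le j<J}h^j\bigl(B_j(A_\theta)-B_j(A_{S\theta})\bigr).$$

If $k\ge l+2J+4J^2$, then (9) bounds this in $[\,\cdot\,]_l$ by $C\hbar^J\pi_0$. Now (6) and (4) give (8), since $\hbar\le Ch\langle\xi\rangle^{-1}$. ∎

From now on $\varepsilon=h^{N_1}$. With $b=\min(2,\alpha_0/4)$ we have $\|F_2\|_2^2\le\int(\varepsilon|x|^2)^b\pi_0\le C\varepsilon^b$. We fix the integer $N_1\ge2N/b$, so that

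$$\|F_2\|_2\le Ch^N. \tag{11}$$

We next record the form of $\widehat F$. Let $A_1,A_2$ be the components of $A_\theta$. We have $s_1\ge c\langle x\rangle^{-2}$ everywhere, and $s_2\ge\varepsilon/2$ on $|x|\ge1$. Using (5) to order $N_1+3$, we get

$$[U_hA_1/A_1-1]_l\le Ch\ \text{ on }\mathbb R^n,\qquad [U_hA_2/A_2-1]_l\le Ch\ \text{ on }|x|\ge1.$$

By (4), $\widehat f$ has no zeros. It equals $|\widehat f|e^{-i\chi/h}$ up to a constant factor, where $\chi-\phi^*$ is bounded in $[\,\cdot\,]_l$. After adding a constant to $\chi$, we have

$$|\widehat f(\xi)|^2\asymp\pi_1(\xi)s_1(x)^2,\quad \bigl[\,|\widehat f|\,\bigr]_l\le C|\widehat f|,\quad \chi\asymp\langle\xi\rangle^{1+1/\gamma},\quad [\chi]_l\le C\chi. \tag{12}$$

Let $\zeta$ be smooth, zero near $\nabla\phi(\overline{B(0,1)})$ and one outside a compact set. Then

$$\lambda:=\varepsilon\,\zeta\,\overline{\widehat F_1/\widehat F_2}\qquad\text{satisfies}\qquad[\lambda]_l\le C\langle\xi\rangle^{-2/\gamma}. \tag{13}$$

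The bounds (12) and (13) use only $[\theta]_{k_0}\le1$, for some $k_0$ depending on $l$ and $N_1$. They do not depend on $J$.

### A.5 A right inverse for the linearization

Let $H^{a,b}=\{g:\langle x\rangle^a(1-\Delta)^{b/2}g\in L^2\}$. We use three standard properties of these spaces.

- The Fourier transform maps $H^{a,b}$ onto $H^{b,a}$.
- Multiplication by a function whose derivatives up to order $|b|+1$ are $O(\langle x\rangle^c)$ maps $H^{a,b}$ to $H^{a-c,b}$.
- The spaces interpolate linearly in $(a,b)$.

Call a family of linear or bilinear maps *moderate* if its norm is $O(h^{-C})$, with $C$ independent of $J$. The transform $g\mapsto\widehat g$ and its inverse are moderate.

Choose constants in the following order. First set

$$q=\max\Bigl\{\frac{n+\alpha_0}2+2,\ \frac{n+\alpha_1}2+\frac2\gamma\Bigr\}.$$

Choose an integer $d$ with $L_1:=(2d-1)/\gamma\ge q+2+2/\gamma$, and put $L=\max\{L_1,\,q+2d+1\}$. Let $m_0$ be an integer that is large in terms of $L$ and $N$, and let $m_1=\lceil\gamma m_0\rceil$. Finally, fix $l\ge L+m_0+m_1+5$.

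Define $X=H^{m_1,0}\cap H^{0,m_0}$, its Fourier image $\widehat X=H^{m_0,0}\cap H^{0,m_1}$, and

$$Y_0^a=\bigcap_{j=0}^{m_0}H^{a+\gamma(m_0-j),\,j},\qquad Y_1^a=\bigcap_{j=0}^{m_1}H^{a+(m_1-j)/\gamma,\,j}.$$

Since $0\le m_1-\gamma m_0<1$, interpolation gives

$$X\subset Y_0^0,\qquad Y_1^0\subset\widehat X\subset Y_1^{-1/\gamma}. \tag{14}$$

Up to powers of $h$, each derivative of $e^{i\phi/h}$ costs a factor $\langle x\rangle^\gamma$, and each derivative of $e^{i\chi/h}$ costs $\langle\xi\rangle^{1/\gamma}$. By the Leibniz rule and (12), the following multiplications are therefore moderate:

$$1/\overline f:\ Y_0^a\to Y_0^{a-q},\qquad \overline{\widehat f}:\ Y_1^a\to Y_1^a,\qquad 1/\overline{\widehat f}:\ Y_1^a\to Y_1^{a-q}. \tag{15}$$

Let $Y$ be the space of real pairs $(e_0,e_1)\in Y_0^L\times Y_1^L$ with $\int e_0=\int e_1$.

**Lemma 12.** *There is a moderate real-linear map $\mathcal R:Y\to X^2$ with $\mathcal L_F\mathcal R=\mathrm{id}$.*

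*Proof.* **Step 1: the initial marginal.** Let $\Lambda$ be the Fourier multiplier $\widehat{\Lambda g}=\lambda\widehat g$, and let $K=|x|^2\Lambda$. By (13), $K$ is moderate from $H^{a,b}$ to $H^{a-2,\,b+2/\gamma}$ for $0\le a\le l-1$. Thus $K$ trades decay for smoothness.

Put $z_0=e_0/(2\overline f)$, which lies in $Y_0^{L-q}$ by (15). Since $L-q\ge2d+1$,

$$K^jz_0\in H^{m_1,\,2j/\gamma}\cap H^{0,\,m_0+2j/\gamma}\subset X\qquad(0\le j\le d). \tag{16}$$

Define

$$z_1=\sum_{j<d}K^jz_0,\qquad z_2=K^dz_0,\qquad G^{(0)}=(z_1+z_2,\ -\varepsilon^{-1}\Lambda z_1)\in X^2.$$

The sum telescopes, so $\overline F\cdot G^{(0)}=\overline f\,(z_1+z_2-Kz_1)=e_0/2$. On the Fourier side, the definition of $\lambda$ gives

$$\overline{\widehat F}\cdot\widehat{G^{(0)}}=\overline{\widehat f}\,\bigl((1-\zeta)\widehat z_1+\widehat z_2\bigr).$$

The function $(1-\zeta)\widehat z_1$ has fixed compact support and $m_1$ derivatives in $L^2$. By (16) and (14), $\widehat z_2\in\langle\xi\rangle^{-2d/\gamma}\widehat X\subset Y_1^{L_1}$.

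Hence $\mathcal L_FG^{(0)}=(e_0,e_1')$ with $e_1'\in Y_1^{L_1}$, and all these maps are moderate. By Plancherel's theorem $\int e_1'=\int e_0$. So $e=e_1-e_1'$ lies in $Y_1^{L_1}$ and has integral zero.

**Step 2: the final marginal.** Define $\sigma$ and $M$ by

$$\sigma+1=L_1+m_1/\gamma,\qquad 2\sigma=n+\alpha_1+4/\gamma+M(1+1/\gamma).$$

For $m_0$ large we have $2\sigma+2>n$. Put $W=|\widehat f|^2\chi^{-M}$. By (12),

$$c\langle\xi\rangle^{-2\sigma}\le W\le C\varepsilon^{-2}\langle\xi\rangle^{-2\sigma},$$

and $\nabla\log W$ is bounded together with its first $l-1$ derivatives.

Use Lemma 10(a) to solve $-2\varepsilon h^2\nabla\cdot(W\nabla u)=e$, and set $w=Wu$. The map $e\mapsto w\in H^{\sigma-1,0}$ is moderate, and

$$(1-\Delta)w=w-\nabla\cdot(w\nabla\log W)+\frac{e}{2\varepsilon h^2}.$$

Fix $0\le j\le m_1$ and let $a=L_1-2+(m_1-j)/\gamma\le\sigma-1$. Then $w\in H^{a,0}$ and $e\in H^{a,j}$. The last equation raises the regularity of $w$ one derivative at a time, up to $w\in H^{a,j+2}$. Thus $\partial^\nu w\in Y_1^{L_1-2}$ for $|\nu|\le2$.

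The function $z$ of Proposition 3 is given by

$$\widehat z=\Bigl(1+\frac{ihM}{2\chi}\Bigr)\frac{w}{\overline{\widehat f}}.$$

As in (15), the Leibniz rule shows that $\widehat z$ and $\Delta\widehat z$ lie in $Y_1^{L_1-2-q-2/\gamma}\subset\widehat X$. So $G^{(1)}=(\varepsilon|x|^2z,-z)$ lies in $X^2$ and depends moderately on $e$. Proposition 3 gives $\mathcal L_FG^{(1)}=(0,e)$.

Set $\mathcal R(e_0,e_1)=G^{(0)}+G^{(1)}$. ∎

### A.6 Removing the error

The inverse $\mathcal R$ costs $L$ extra powers of decay, and $L$ does not depend on $m_0$. The quadratic term supplies this decay. Indeed,

$$\mathcal Q(G,G')=\bigl(\operatorname{Re}\overline G\cdot G',\ \operatorname{Re}\overline{\widehat G}\cdot\widehat{G'}\bigr)$$

is moderate from $X^2\times X^2$ to $Y$.

To see this, expand a derivative of order $j\le m_0$ of $\overline G\cdot G'$. In each term, one factor carries at most $m_0/2$ derivatives. By (14) and the Sobolev embedding, that factor is $O(\langle x\rangle^{-\gamma(m_0/2-n)})$. The other factor lies in $H^{\gamma(m_0-j),0}$. So the first entry of $\mathcal Q$ lies in $Y_0^L$ once $\gamma(m_0/2-n)\ge L$. In the same way, the second lies in $Y_1^L$ once $(m_1/2-n-2)/\gamma\ge L$. The two integrals agree by Plancherel's theorem.

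Let $C_*$, independent of $J$, be such that $\mathcal R$ and $\mathcal Q$ have norm $O(h^{-C_*})$. Now choose

$$J>\max\{3C_*+N+3,\ L+m_1/\gamma+n\},$$

and take $\theta$ from Lemma 11 with $k\ge\max(k_0,l,N)$. By (8), the residual $E=(0,\pi_1-|\widehat F|^2)$ lies in $Y$ and has norm $O(h^J)$.

Since $J>3C_*$, the map

$$G\longmapsto\mathcal R\bigl(E-\mathcal Q(G,G)\bigr)$$

is a contraction on a ball of radius $Ch^{J-C_*}$ in $X^2$, for every sufficiently small $h$. Its fixed point satisfies $\mathcal L_FG+\mathcal Q(G,G)=E$. This is exactly

$$|F+G|^2=\pi_0,\qquad|\widehat F+\widehat G|^2=\pi_1.$$

By (2), $\Psi(x,0)=e^{-i|x|^2/2h}(F+G)$ defines a bridge. It has the form (3), with

$$\omega=e^{i\theta}s+\pi_0^{-1/2}e^{-i\phi/h}G.$$

For $m_0$ large in terms of $N$, (14) and the Sobolev embedding bound the last term in $[\,\cdot\,]_N$ by $Ch^{-N}\|G\|_X\le Ch$. Hence $[\omega]_N\le C$ and $\operatorname{Im}(\overline\omega\cdot\nabla\omega)=\nabla\theta+O(h)=O(h)$. Finally, (11) gives $\|\psi_2\|_2\le Ch^N$. This proves Theorem 4. ∎

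## Appendix B. Proofs of the Remaining Results

### B.1 Proof of Corollary 5

By (3), at time zero we have

$$h^2|\nabla\Psi|^2=\pi_0|\nabla\phi-x|^2+2h\pi_0(\nabla\phi-x)\cdot\operatorname{Im}(\overline\omega\cdot\nabla\omega)+h^2|\nabla(\sqrt{\pi_0}\,\omega)|^2.$$

Integrating gives $\mathcal E=\frac12W_2^2+O(h^2)$.

The density $p=\sum_j p_j$ and the current $\mathbf j=\sum_j p_jv_j$ satisfy the continuity equation, and $|\mathbf j|^2/p\le\sum_j p_j|v_j|^2$. The Benamou–Brenier formula therefore gives $\mathcal K\ge\frac12W_2^2$. Hence $0\le\mathcal U=\mathcal E-\mathcal K\le Ch^2$, which proves the estimate on the action.

The same formula gives $W_2(\pi_0,p(t))\le t\sqrt{2\mathcal E}$ and $W_2(p(t),\pi_1)\le(1-t)\sqrt{2\mathcal E}$. So the family $p(t)$ is tight, and each weak limit is the point at time $t$ of a Wasserstein geodesic from $\pi_0$ to $\pi_1$. This geodesic is unique because $\pi_0$ has a density. ∎

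### B.2 Proof of Theorem 6

Fix $N$ large and then $\eta$ small. Let $\mathcal O$ be the set of smooth real functions $e$ supported in $[-1,1]$ with $\int e=0$ and $\|e\|_{C^N}<\eta$. With the $C^\infty$ topology, $\mathcal O$ is a Baire space. Let $\mathcal O(C_0,h)$ be the set of $e\in\mathcal O$ for which some one-component bridge from $\pi_0$ to $\pi_0+e$ satisfies (3) with constant $C_0$.

**Claim.** *If $h\le h_0(C_0)$, $e,\tilde e\in\mathcal O(C_0,h)$ and $\|e-\tilde e\|_{C^N}<h^2$, then*

$$\|(e-\tilde e)'\|_2\le Ch^{-1}\|e-\tilde e\|_2. \tag{17}$$

The claim passes to the closure of $\mathcal O(C_0,h)$. But (17) fails when $e-\tilde e$ is a nonzero multiple of $(b(x)\sin\kappa x)'$, with $b$ a fixed bump function and $\kappa$ large. So $\mathcal O(C_0,h)$ is nowhere dense. By Baire's theorem, some $e$ avoids these sets for all integers $C_0$ and all rational $h\le h_0(C_0)$. Then $\pi_1=\pi_0+e$ proves the theorem.

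It remains to prove the claim. Let $\psi,\tilde\psi$ be the two bridges.

**Step 1: the shape of the bridges.** Here $\gamma=1$, and the potential $\phi$ for $\pi_0+e$ satisfies $\phi'(x)=x$ outside $[-1,1]$. Write $\omega=e^{i\theta}$. Equations (6) and (7), with $J=2$, give

$$[(\pi_0\Gamma\theta')']_l\le Ch\langle x\rangle^{-4}\pi_0,$$

where $l$ can be made as large as we need by the choice of $N$. Since $\pi_0\Gamma\theta'\to0$ at $\pm\infty$, integration from the nearer end gives $[\theta']_l\le Ch\langle x\rangle^{-3}$. After multiplying $\psi$ by a constant phase, we also have $|\theta|\le Ch$.

The same holds for $\tilde\psi$. The two potentials differ by $O(h^2)$ in $C^{l+1}$, and their difference is constant on each side of $[-1,1]$. We may therefore write both initial values with the same $\phi$ and keep these bounds.

For $0<t\le1$, the propagator is given by (4), up to a quadratic phase, with $(\phi,h)$ replaced by $(\phi_t,th)$, where $\phi_t=(1-t)x^2/2+t\phi$. Lemma 9 applies uniformly in $t$. It shows that both bridges have the form

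$$\sqrt{\rho_t}\,e^{iS_t/h}(1+b),\qquad |b|\le Ch,\quad[b_x]_2\le Ch\langle x\rangle^{-3}.$$

Here $\rho_t=(\phi_t')_\#\pi_0$ and $S_t=(x^2/2-\phi_t^*)/t$ are common to the two bridges, and $S_t''$ is bounded. The density $\rho_t$ equals $\pi_0$ outside $[-1,1]$ and is within $O(\eta)$ of it in $C^1$.

Put

$$g=\frac{\psi+\tilde\psi}2,\qquad r=\frac{\psi-\tilde\psi}{2g},\qquad p=|g|^2,\qquad v=h\operatorname{Im}\frac{g_x}g.$$

Then $g$ has no zeros, $v_x$ and $r$ are bounded, and $[r_x]_2\le C\langle x\rangle^{-3}$. Since $|\psi|^2-|\tilde\psi|^2=4p\operatorname{Re}r$, we have

$$\operatorname{Re}r(\cdot,0)=0,\qquad\operatorname{Re}r(\cdot,1)=\frac{e-\tilde e}{4p}. \tag{18}$$

**Step 2: a virial identity.** Both $g$ and $rg$ solve the free equation. Hence

$$i(r_t+vr_x)=-\frac h2\,p^{-1}(pr_x)_x.$$

Introduce the mass coordinate $\mu=\int_{-\infty}^xp-\frac12\int p$. In the variables $(\mu,t)$, this equation and the continuity equation become

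$$ir_t=-\frac h2(p^2r_\mu)_\mu,\qquad p_t=-pv_x.$$

Define

$$\mathcal D(t)=\int p^2|r_\mu|^2d\mu=\int p|r_x|^2dx,\qquad\mathcal M(t)=\int\mu\operatorname{Im}(\overline r\,r_\mu)\,d\mu.$$

We integrate by parts. The boundary terms vanish by the decay of $r_x$, and we obtain

$$\mathcal D'=-2\int v_x\,p|r_x|^2dx,$$

$$\mathcal M'=-\frac h2\operatorname{Re}\int(2\mu\overline r_\mu+\overline r)(p^2r_\mu)_\mu\,d\mu=h\int\Bigl(1-\frac{\mu p_x}{p^2}\Bigr)p|r_x|^2dx.$$

The first identity gives $\mathcal D(t)\asymp\mathcal D(1)$.

The density $\pi_0$ is even and decreasing in $|x|$. By Step 1, $\mu p_x\le0$ for $|x|\ge1$, and $\mu p_x/p^2\le\frac12$ on $[-1,1]$, provided $\eta$ and $h$ are small. The choice of $\eta$ does not depend on $C_0$. By (18), $\mathcal M(0)=0$. The second identity therefore gives

$$\mathcal M(1)\ge ch\,\mathcal D(1).$$

At $t=1$, write $r=r_1+ir_2$. By (18), $pr_1=I'$ for a function $I$ supported in $[-1,1]$ with $\|I\|_2\le C\|e-\tilde e\|_2$. Thus

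$$\mathcal M(1)=\int\mu(r_1r_2'-r_2r_1')\,dx=\int(2\mu r_1-I)\,r_2'\,dx\le C\|e-\tilde e\|_2\,\mathcal D(1)^{1/2}.$$

Combining the two bounds gives $\mathcal D(1)^{1/2}\le Ch^{-1}\|e-\tilde e\|_2$. Differentiating $e-\tilde e=4pr_1$ now gives (17). ∎

### B.3 Proof of Proposition 7

Let $T(R)=(\int_{|x|\ge R}\pi_0)^{1/2}$, which decays faster than every power of $R$. Write $g^\sharp(y)=\int e^{iy\cdot\xi}g(\xi)\,d\xi$. If (2) holds, with any number of components, then

$$|\pi_1^\sharp(y)|=\Bigl|\int\overline{F(x)}\cdot F(x+hy)\,dx\Bigr|\le2T(h|y|/2).$$

The inequality follows from Cauchy–Schwarz, because $|x|$ or $|x+hy|$ is at least $h|y|/2$. Whatever the value of $h$, it follows that

$$|\pi_1^\sharp(y)|\le2T(|y|^{1/2})\qquad\text{for all large }|y|. \tag{19}$$

Choose points $y_j$ with $|y_j|=4^j$ for $j\ge1$, and put $c_j=5T(2^j)+e^{-2^j}$. Let $b$ be a real even bump function supported in the unit ball, with $b(0)=1$. Define $e$ by

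$$e^\sharp(y)=\sum_jc_j\bigl(b(y-y_j)+b(y+y_j)\bigr).$$

Then $e$ is a real Schwartz function of integral zero. Fix $\pi\in\mathcal P_\alpha$. After discarding finitely many terms of the sum we have $|e|\le\pi/2$, so $\pi+e\in\mathcal P_\alpha$.

Since $e^\sharp(y_j)>4T(|y_j|^{1/2})$ for large $j$, the densities $\pi$ and $\pi+e$ cannot both satisfy (19). One of them is the required $\pi_1$. ∎
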